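# Additive generalization bounds for greedy search classification algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-bounding results for greedy search add up the logarithms of the numbers of nearly tied alternatives along the search path, and take a square root. This paper proves a bound in which any greedy step may instead be charged separately, according to the number of training points on which its nearly tied alternatives disagree. The bound holds for every distribution and is computed from a single run. It contains Gat's tree bound with the same leading constant, and it is attained up to constant factors. It can be smaller, by a power of the sample size, than every simultaneous bound and every stable compression bound. For classification trees with well determined splits, its leading term does not depend on the size of the tree.

## 1 Introduction

### 1.1 The learning problem

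The training set $\mathcal S$ consists of $l$ independent points from an unknown distribution $\mathbf P$ on $\mathcal Z=\mathcal X\times\mathcal Y$. A classifier $c$ has error indicator $f_c(x,y)=\mathbf 1\{c(x)\ne y\}$, risk $\mathbf E_{\mathbf P}f_c$ and training error $\mathbf E_{\mathcal S}f_c$. The difference $\mathbf E_{\mathbf P-\mathcal S}f_c$ is its overfit. The aim is an upper confidence bound for the overfit of a classifier chosen using $\mathcal S$.

Sample points are counted with multiplicity. The points of a sample $s$ that lie in $B$ are denoted by $s\cap B$, and $s-J$ is $s$ with the points of $J$ deleted. Logarithms are natural, and $0<\delta<1$.

### 1.2 The overfit of incremental search

An incremental search follows a path $c_0,c_1,\dots,c_k$ down a tree of classifiers, choosing $c_i$ among the $m_i$ offspring of $c_{i-1}$. Gat [1] gives $c_k$ the number $n(c_k)=1+m_1+m_1m_2+\dots+m_1\cdots m_k$. With Hoeffding's inequality, and apart from a sieve factor inside the logarithm, his main bound is

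$$\mathbf E_{\mathbf P-\mathcal S}f_{c_k}\le\sqrt{\frac{\log(n(c_k)/\delta)}{2l}}.\tag{1}$$

For greedy search he prunes the tree, so that $m_i$ counts only nearly tied offspring. He leaves the sharpness of the result open.

Bound (1) charges the same for a tie between unrelated classifiers as for a tie between classifiers that differ on a few points. This may seem unavoidable. The outcome of a small tie decides which subtree is searched next, so it can change the final classifier everywhere. Later comparisons can also be exactly tied, so that deleting one point changes the path.

Nevertheless, Theorem 1 shows that small ties are cheap. For any set $I$ of steps, chosen after the run, it gives a bound of the form

$$\mathbf E_{\mathbf P-\mathcal S}f_{c_k}\le(1+\gamma)\sqrt{\frac{\kappa}{2l}}+O\Big(\frac{\kappa}{l}+\frac1{\gamma l}\sum_{i\notin I}w_i\Big).$$

Here $\kappa$ is the logarithm in (1) restricted to the steps in $I$, plus the cost of naming $I$. Up to logarithms, $w_i$ is the square root of the number of training points contested at step $i$, plus a term that decays with the lead of the winner over the remaining offspring. Taking all steps in $I$ recovers (1), up to lower order terms. Section 6 applies the theorem to classification trees. Section 7 proves sharpness, and gives a search for which the theorem yields $O(\sqrt{(\log l)/l})$ while simultaneous bounds and stable compression bounds are at least of order $l^{-1/3}$.

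The closest earlier results are [1], the self-bounding and microchoice bounds of Freund [2] and Langford and Blum [3], and locally simultaneous inference [4]. All rest on a simultaneous bound over the plausible outputs. For stable compression schemes [5], Campi and Garatti [6, 7] obtain a bound that is linear in the compression size. It covers the search-correct algorithms of [1], run for a fixed number of steps, once random priorities are attached to the points. Those algorithms are therefore not treated here. For greedy search, however, stable compression pays a multiple of $D$ for a vote among $D$ points, where Theorem 1 pays about $\sqrt D$.

The proof borrows several devices. Factorial moments are used for tail bounds in [8], and together with deleted training points in [9]. Priors built from part of the sample appear in [10]. Random thresholds are used to make outputs reproducible in [11]. The margin defined below is a version of the disbelief index of El-Yaniv and Wiener [12].

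## 2 Search trees and the cost of a step

A search tree is a finite rooted tree whose nodes are classifiers and whose leaves all have depth $k$. It may depend on $\mathbf P$ but not on $\mathcal S$. The offspring of each node are ordered. The *winner* at a node, on a sample $s$, is the first offspring with the fewest errors on $s$. A step is *greedy* if it moves to the winner on $\mathcal S$. A node need not resemble its offspring.

**Definition 1** *A region map at a node assigns a measurable set $H(K)\subseteq\mathcal Z$ to each nonempty set $K$ of offspring, so that:*

- *$K\subseteq K'$ implies $H(K)\subseteq H(K')$;*
- *the functions $f_c$, $c\in K$, coincide outside $H(K)$.*

The region on which the members of $K$ disagree is always such a map. A coarser map may take fewer values.

Fix a region map at each non-leaf node. Let $m$ be the number of offspring of the node. Let $h$ be the number of values of $H$, with $\emptyset$ always counted among them. Attach to the node a number

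$$L\ge\log\big((k+1)(l+1)^2mh/\delta\big).\tag{2}$$

Given a sample $s$ of at most $l$ points, the *gap* $g(c)$ of an offspring is its number of errors minus that of the winner. Put

$$K(t)=\{c:g(c)\le t\},\qquad U(t)=H(K(t)),\qquad \tau(z)=\min\{t\ge0:z\in U(t)\}.$$

The *margin* $\tau(z)$ is an integer, or $\infty$ if $z$ lies in no $U(t)$.

**Definition 2** *The cost of the node on $s$ is the unique positive solution $w$ of*

$$w=L+\sum_{z\in s}\frac{L}{w+\tau(z)}.\tag{3}$$

*A node with a single offspring is instead given cost $0$.*

The solution is unique because the right side is nonincreasing in $w$. Write $\theta=w/L\ge1$ and $u(t)=|s\cap U(t)|$. Splitting the sum in (3) at $\tau=t$ gives

$$u(t)\le(w+t)\theta,\qquad w\le L+\sqrt{L\,u(t)}+Ll/t.\tag{4}$$

In particular, if the region assigned to the set of all offspring contains $D$ sample points, then $w\le L+\sqrt{LD}$.

## 3 A stable description of a step

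The winner alone can be very sensitive to deletions. This section attaches a region to the winner, so that both are insensitive to deletions outside that region.

For $\xi\in[0,1)$, let the *scale* $a$ be the least integer with $2^{a+\xi}\ge\theta$, and put $T=2^{a+\xi}L$. The *state* of the node on $s$ is the triple $(\text{winner},a,U(T))$. Since $1\le\theta\le l+1$,

$$0\le a\le l,\qquad \theta/2<2^a<2\theta,\qquad w\le T<2w.\tag{5}$$

If $\xi$ is uniform, then $\log_2(T/w)$ is uniform on $[0,1)$. Hence $T$ has density at most $1/(w\log2)$.

**Lemma 1** *Fix a node, a sample $s$ and a subsample $J^0$, and put $\eta=\sum_{z\in J^0}1/(w+\tau(z))$. Call $\xi$ bad if, for some $J\subseteq J^0$ having no point in $U(T)$, the states on $s$ and $s-J$ differ. The bad values of $\xi$ have measure at most $12\eta$.*

**Proof:** Assume $\eta\le1/4$, since otherwise there is nothing to prove. Let $\nu(t)$ count the points of $J^0$ with margin at most $t$, so that $\nu(t)\le\eta(w+t)$.

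Call an integer $j\in[0,2w]$ *blocked* if $\nu(t)-\nu(j)\ge t-j$ for some integer $t>j$. Such a witness $t$ satisfies $t-2w\le(w+t)/4$, so $t\le3w$. The blocked integers can be counted as in Riesz's rising sun lemma. Take the least blocked $j$ and a witness $t$, then the least blocked integer that is at least $t$, and so on. The resulting intervals $[j,t)$ are disjoint and cover all blocked integers. Their total length is at most $\nu(3w)\le4w\eta$. Thus $\lfloor T\rfloor$ is blocked with probability at most $4\eta/\log2$.

Suppose that $j=\lfloor T\rfloor$ is not blocked, and let $J$ be as in the statement. Let $g'(c)$ be the number of errors of $c$ on $s-J$, minus that of the old winner. An offspring with gap $t$ has the same errors as the old winner outside $U(t)$. So $g'(c)=t$ if $t\le j$, while for $t>j$,

$$g'(c)\ge t-(\nu(t)-\nu(j))\ge j+1>T.$$

The winner and the set $K(T)$ are therefore unchanged, and $g'$ is the gap function on $s-J$. The state can now change only through the scale.

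We have $|g'-g|\le\nu(g)\le\eta(w+g)$. Since $H$ is monotone, the new margins satisfy

$$(1-\eta)(w+\tau)\le w+\tau'\le(1+\eta)(w+\tau).$$

Let $\Phi(x)=L+\sum_{z\in s-J}L/(x+\tau'(z))$. By (3) and $L\le w$,

$$\frac{1-\eta}{1+\eta}\,w\le\frac{w-L\eta}{1+\eta}\le\Phi(w)\le\frac{w}{1-\eta}.$$

The new cost is the fixed point of the nonincreasing function $\Phi$, so it lies between $w$ and $\Phi(w)$. The scale can change only if a number $2^{i+\xi}L$, $i\in\mathbb Z$, lies between the two outer terms of this display. That has probability at most

$$\log_2\frac{1+\eta}{(1-\eta)^2}\le\frac{11\eta}{3\log2}.$$

Finally, $(4+11/3)/\log2<12$. □

## 4 A deletion inequality

Consider a finite set of *records* $y$, each with a fixed set $B_y\subseteq\mathcal Z$. For each sample $s$, let $\pi(y\mid s)$ be nonnegative weights with sum at most $1$. For $1\le r\le l$ define

$$Q_r=\binom lr^{-1}\sum_{J\subseteq\mathcal S,\ |J|=r}\ \sum_{y:\,\mathbf P(B_y)>0}\pi(y\mid\mathcal S-J)\,\frac{\mathbf 1\{J\subseteq B_y\}}{\mathbf P(B_y)^r}.$$

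For a fixed set of $r$ indices, the deleted points are independent of the others. Therefore $\mathbf EQ_r\le1$. Put $\lambda_r=\log(1+Q_r)$. The null event that a training point lies in some $B_y$ of probability zero is ignored below.

**Lemma 2** *For any record $y$, put $N=|\mathcal S\cap B_y|$, $\Delta=N-l\mathbf P(B_y)$ and $\varphi(J)=-\log\pi(y\mid\mathcal S-J)$.*

*(a) If $1\le r<N$ and $J$ is a uniform $r$-subset of $\mathcal S\cap B_y$, then*

$$\Delta\le\Big(1-\frac Nl\Big)\frac{r-1}2+\frac{r^2}{2(N-r)}+\frac Nr\big(\lambda_r+\mathbf E_J\varphi\big).$$

*(b) If $J$ contains each point of $\mathcal S\cap B_y$ independently with probability $\epsilon\in(0,1]$, then*

$$\Delta\le\epsilon N+\frac1\epsilon\Big(\max_r\lambda_r+\mathbf E_J\varphi\Big).$$

**Proof:** Let $1\le r\le N$, let $J$ be a uniform $r$-subset, and put $q=N/l$. Let $\bar q\le q$ be the geometric mean of the numbers $(N-j)/(l-j)$, $0\le j<r$. Keeping only the record $y$ in $Q_r$ and applying Jensen's inequality gives

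$$Q_r\ge\bar q^{\,r}\,\mathbf P(B_y)^{-r}\exp(-\mathbf E_J\varphi).$$

Solving for $\mathbf P(B_y)$ and using $e^{-x}\ge1-x$,

$$\Delta\le N-l\bar q+\frac Nr(\lambda_r+\mathbf E_J\varphi).\tag{6}$$

For (a), write $(N-j)/(l-j)=q/(1+x_j)$, where $x_j=j(1-q)/(N-j)$. Then $\bar q\ge q(1-\frac1r\sum_jx_j)$. So $N-l\bar q\le N(1-q)(r-1)/(2(N-r))$, which gives (a).

For (b), the case $N=0$ is trivial. Otherwise use $\bar q\ge(N-r+1)/l$ in (6), conditionally on $|J|=r$:

$$r\Delta\le r(r-1)+N\Big(\max_{r'}\lambda_{r'}+\mathbf E\big[\varphi\,\big|\,|J|=r\big]\Big).$$

This also holds for $r=0$. Average over the binomial law of $r$ and divide by $\epsilon N$. □

Both inequalities hold for all records at once, so $y$ may be chosen using $\mathcal S$.

## 5 The additive bound

### 5.1 Statement

For a path $c_0,\dots,c_k$, the subscript $i$ on $m,L,w,\theta,\tau$ and $U(\cdot)$ refers to the node $c_{i-1}$ and the sample $\mathcal S$. For $I\subseteq\{1,\dots,k\}$ define

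$$n(I)=(|I|+1)(|I|+2)\binom k{|I|}\prod_{i\in I}m_i,\qquad b=1+\lceil\log n(I)\rceil,\qquad\kappa=b+\log\frac{b^2}\delta.$$

**Theorem 1** *With probability at least $1-2\delta$, the following holds for every path with $\mathbf E_{\mathcal S}f_{c_k}\le1/2$, every set $I$ containing all its non-greedy steps, and every $\gamma\in(0,1]$:*

$$\mathbf E_{\mathbf P-\mathcal S}f_{c_k}\le(1+\gamma)\sqrt{\frac{\kappa}{2l}}+\frac{150\,\kappa}{l}+\frac{75}{\gamma l}\sum_{i\notin I}w_i.\tag{7}$$

If $I$ contains all steps, the sum vanishes, $\gamma$ may tend to $0$, and $\kappa\le\log(n(c_k)/\delta)+O(\log(k+\log n(c_k)))$. This is (1) up to lower order terms. If $I$ is empty, then $\kappa=2+\log(4/\delta)$.

### 5.2 Proof

The correctly classified points are divided according to the smallest scale at which they are contested. Lemma 2 is then applied to each part with its own deletion rate.

**Records.** A record is a sequence of triples $(c_i,a_i,U_i)$, $i=1,\dots,k$. The $c_i$ form a path, $a_i\in\{0,\dots,l\}$, and $U_i$ is empty or a value of the region map at $c_{i-1}$. The *rank* of $z$ is $\min\{a_i:z\in U_i\}$, or $\infty$ if $z$ is in no $U_i$. Let $B_{y,a}$ be the set of points of rank $a$ that $c_k$ classifies correctly. With $\Delta_a=|\mathcal S\cap B_{y,a}|-l\mathbf P(B_{y,a})$,

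$$l\,\mathbf E_{\mathbf P-\mathcal S}f_{c_k}=\sum_{a\in\{0,\dots,l,\infty\}}\Delta_a.\tag{8}$$

**Weights.** Let $\xi_1,\dots,\xi_k$ be independent and uniform on $[0,1)$. Let $\pi_\xi(y\mid s)$ be the probability that the following procedure produces $y$.

First draw a set $I'$ of steps with probability $1/\big((|I'|+1)(|I'|+2)\binom k{|I'|}\big)$. These probabilities sum to less than $1$, and with the remaining probability there is no output. Then go down the tree, writing one triple at each step and moving to its first entry:

- If $i\in I'$, or the node has one offspring, write $(c,0,\emptyset)$ for a uniform offspring $c$.
- Otherwise, with probability $k/(k+1)$, write the state of the node for $s$ and $\xi_i$. With probability $1/(k+1)$, write one of the $m(l+1)h$ possible triples, chosen uniformly.

Suppose $y$ has triples $(c_i,0,\emptyset)$ at the steps in $I$ and at the steps with one offspring. Say that any other step is *missed* on $s$ if its triple differs from the state of $c_{i-1}$ on $s$. By (2) and $(k/(k+1))^k\ge1/e$,

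$$-\log\pi_\xi(y\mid s)\le b+\sum_{i\text{ missed on }s}L_i.\tag{9}$$

**The good event.** Let $Q_{a,r}$ be the variable of Section 4 for $\pi_\xi$ and the sets $B_{y,a}$. There are $l(l+2)$ pairs $(a,r)$. Put

$$\lambda=\log\Big(1+\sum_{a,r}Q_{a,r}\Big),\qquad L_0=\log\frac{(l+1)^2}\delta,\qquad r_b=\Big\lceil\sqrt{2l\big(b+\log(b^2/\delta)\big)}\Big\rceil.$$

Apply Markov's inequality to $\mathbf E_\xi\sum_{a,r}Q_{a,r}$ and to $\sum_{b\ge2,\,r_b\le l}\mathbf E_\xi Q_{\infty,r_b}/(b(b-1))$, and then Jensen's inequality. With probability at least $1-2\delta$,

$$\mathbf E_\xi\lambda\le L_0,\qquad\mathbf E_\xi\log(1+Q_{\infty,r_b})\le\log(b^2/\delta)\quad\text{for all }b\ge2\text{ with }r_b\le l.$$

Fix such a training set, and fix the path, $I$ and $\gamma$. Write $W=\sum_{i\notin I}w_i$ and $r=r_b=\lceil\sqrt{2l\kappa}\rceil$. Inequality (7) is trivial unless $W<l$ and $150\kappa<l$, so assume both. Since $\kappa>3$, this gives $r\le l/8$.

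**The record of the run.** Put $\Theta=(\gamma/6)\sqrt{l/\kappa}$. A step outside $I$ with $m_i>1$ is *narrow* if $\theta_i\le\Theta$, and *wide* otherwise. Let $y$ consist of the state on $\mathcal S$ at each narrow step, and of $(c_i,0,\emptyset)$ at every other step. Narrow steps are greedy, so $y$ is a record with the given path.

By (4), the sets $U_i(2w_i)$ of the narrow steps together contain at most

$$R=3\sum_{i\text{ narrow}}w_i\theta_i\le3W\Theta$$

training points. The left side of (8) does not depend on $\xi$, so it suffices to bound the average of the right side over $\xi$. To couple the deletions, give each training point an independent uniform mark in $[0,1]$.

**Finite ranks.** Only scales of narrow steps occur as finite ranks. For each such scale $a$, apply Lemma 2(b) with $\epsilon=2^{-a}$, deleting the points of $\mathcal S\cap B_{y,a}$ whose marks are at most $\epsilon$. Bound $\varphi$ by (9).

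Let $\theta^*$ be the largest $\theta_i$ of a narrow step, or $0$ if there is none. By (5), the factors $1/\epsilon$ sum to at most $4\theta^*$. The terms that arise are as follows.

- By (4) and (5), the terms $\epsilon N$ sum to at most $\sum_{i\text{ narrow}}2^{-a_i}\,3w_i\theta_i\le6W$.
- The terms $(\lambda+b)/\epsilon$ have average sum at most $4\theta^*(L_0+\kappa)$. Since $L_0\le L_i$ and $\theta^*\le\Theta$, this is at most $4W+\gamma\sqrt{l\kappa/2}$.
- The misses of a wide step contribute at most $4\theta^*L_i\le4w_i$.
- The misses of a narrow step at ranks $a\le a_i$ contribute at most $2^{a_i+1}L_i\le4w_i$.

There remain the misses of a narrow step $i$ at ranks $a>a_i$. Condition on all $\xi_j$ with $j\ne i$. Define $B_a^i$ in the same way as $B_{y,a}$, with $U_i$ replaced by $\emptyset$. These sets are disjoint and do not depend on $\xi_i$. For $a>a_i$ we have $B_{y,a}=B_a^i\setminus U_i$. So the deleted points avoid $U_i$, and they lie in the set $J^0$ of points of $\mathcal S\cap B^i_a$ with marks at most $\epsilon$. Apply Lemma 1 for fixed marks, and then average over the marks:

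$$\Pr(a>a_i\text{ and step }i\text{ is missed})\le12\epsilon\sum_{z\in\mathcal S\cap B_a^i}\frac1{w_i+\tau_i(z)}.\tag{10}$$

Multiply by $L_i/\epsilon$ and sum over $a$. By disjointness and (3), the result is at most $12w_i$. Altogether,

$$\mathbf E_\xi\sum_{a<\infty}\Delta_a\le\gamma\sqrt{l\kappa/2}+26W.\tag{11}$$

**Infinite rank, when $R\le l/4$.** Let $F$ consist of the correctly classified training points outside all the sets $U_i(2w_i)$ of the narrow steps. Put $q=|F|/l$. The training error is at most $1/2$, so $q\ge1/4$. For every $\xi$, the set $\mathcal S\cap B_{y,\infty}$ contains $F$ and has size $N\le ql+R$.

Apply Lemma 2(a), deleting the $r$ points of $\mathcal S\cap B_{y,\infty}$ with the smallest marks. They lie in the set $J^0$ of training points whose marks do not exceed the $r$-th smallest mark in $F$. This set does not depend on $\xi$, and it contains any given point with probability at most $r/|F|\le4r/l$.

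By Lemma 1, a narrow step is missed with probability at most $48r\theta_i/l$. As $N/r\le l/r$, it contributes at most $48w_i$. A wide step contributes at most $L_il/r\le5L_i\Theta/\gamma\le5w_i/\gamma$. Since $N-r\ge l/8$, the remaining terms have average at most

$$(1-q)\frac{r-1}2+\frac{4r^2}l+\frac{(ql+R)\kappa}r\le\sqrt{l\kappa/2}+32\kappa+W.$$

Here $r-1\le\sqrt{2l\kappa}\le r\le2\sqrt{2l\kappa}$ and $R\le3W\Theta$ were used. Thus

$$\mathbf E_\xi\Delta_\infty\le\sqrt{l\kappa/2}+32\kappa+49W/\gamma.\tag{12}$$

**Infinite rank, when $R>l/4$.** Now $l<12W\Theta$, which implies $l\kappa<4W^2$. Also $lL_0<4RL_0\le12W^2$. Apply Lemma 2(b) with $\epsilon=W/l$.

The term $\epsilon N$ is at most $W$. The term $(\lambda+b)/\epsilon$ has average at most $l(L_0+\kappa)/W\le16W$. A wide step contributes at most $L_il/W\le12L_i\Theta\le12w_i$. A narrow step contributes at most $12w_i$ by (10), whose proof applies equally to $a=\infty$. The total is at most $29W$, so (12) holds in this case too.

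Adding (11) and (12) and dividing by $l$ proves (7). □

### 5.3 Computing the bound

The bound needs only the offspring of the nodes that were visited.

- **Search**: Run the algorithm and keep the gaps at each step.
- **Costs**: Find the margins of the training points and solve (3) by bisection.
- **Bound**: Evaluate (7) for any admissible choices of $I$ and $\gamma$, and report the smallest value.

For an arbitrary stopping rule, apply the theorem at every depth $k$ with $\delta/(k(k+1))$ in place of $\delta$.

The pruning of [1] can be used as well. Suppose that, with probability at least $1-\delta$, the greedy path lies in a fixed subtree whose offspring sets along the path are contained in observable sets of offspring. The partial search tree of [1] is an example. Apply Theorem 1 to the subtree, keeping the same orders, region maps and numbers $L$. Adding offspring without changing the winner can only lower the margins, and so can only raise $w_i$ and $m_i$. Hence (7), computed from the observable sets, has level $1-3\delta$.

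## 6 Application to a classification tree with continuous features

### 6.1 A distribution-free bound

Let $\mathcal X=\mathbb R^d$ and $\mathcal Y=\{0,1\}$, and start from a constant classifier. As in [1], each of $k$ steps adds the split with the fewest training errors. A split has a *type*, which consists of a leaf, a feature $j$ and an assignment of opposite labels to the two sides. It also has a threshold $v\in[-\infty,\infty)$, and it tests whether $x_j\le v$. Ties are broken by a fixed order of the types, and then by the smallest threshold.

If all members of $K$ have one type, let $H(K)$ be the slab of points in that leaf with $v<x_j\le v'$ for some thresholds $v,v'$ of $K$. Otherwise let $H(K)=\mathcal Z$. The margin of a training point is then the least gap of a split that either has a different type from the winner or sends the point to the other side.

Put $G=\lceil2dl^2/\delta\rceil$, $m=2kd(G+1)$ and $h=kd(G+1)^2+2$. Define $L$ by equality in (2), so that $L=O(\log(2kdl/\delta))$.

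**Corollary 1** *With probability at least $1-3\delta$, if the fitted tree has training error at most $1/2$, then it satisfies (7) for all $I$ and $\gamma$, with $m_i=m$, $L_i=L$, and $k/l$ added to the right side.*

**Proof:** For each feature, form a grid from $\pm\infty$ and the population quantiles of orders $1/G,\dots,(G-1)/G$. The grid divides the line into cells $(v,v']$ whose interiors have probability at most $1/G$. Restricting the thresholds to the grids gives a finite search tree, to which Theorem 1 applies with the stated $L$.

For one feature, two distinct training values share a cell with probability at most $l^2/G$, because the smaller must lie in the interior of the cell of the larger. Fewer than $l$ cells have probability above $1/l$, so some training value lies in the interior of such a cell with probability at most $l^2/G$. With probability at least $1-\delta$, neither event occurs for any feature.

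In that case, rounding a training value up to the grid passes no other training value. The real and grid splits then induce the same partitions of $\mathcal S$. By induction, the grid search selects the rounded version of each real split, and the two searches have the same training errors, margins and costs. Each rounding affects a set of probability at most $1/l$, so their risks differ by at most $k/l$. □

### 6.2 The cost of a well determined split

For two offspring of a node, put $\mu(c,c')=\mathbf P(H(\{c,c'\}))$. For $0<\beta\le1$, call the node *$\beta$-regular* if it has an offspring $c^\circ$ such that

$$\mathbf E_{\mathbf P}f_c-\mathbf E_{\mathbf P}f_{c^\circ}\ge\beta\,\mu(c,c^\circ)^2\quad\text{for every offspring }c.$$

So the best type leads by at least $\beta$, and the risk grows quadratically around the best threshold. This is the usual setting of cube root asymptotics [13]. The condition serves only to estimate the size of the bound, whose validity does not depend on it.

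**Corollary 2** *Put $\Lambda=dL$. There is an absolute constant $C$ such that, with probability at least $1-\delta$, for every $\beta$ every $\beta$-regular node has*

$$w\le C\big((\Lambda^2l/\beta)^{1/3}+\Lambda\big).$$

**Proof:** The value of $C$ may change from line to line. Products of a box in $\mathbb R^d$ with a set of labels form a class of VC dimension $O(d)$. By the relative deviation inequalities of Vapnik and Chervonenkis (see [14, Section 5]), with probability at least $1-\delta$ every such set $A$ satisfies

$$\big|\,|\mathcal S\cap A|-l\mathbf P(A)\big|\le C\big(\sqrt{l\mathbf P(A)\Lambda}+\Lambda\big).$$

The function $f_c-f_{c^\circ}$ is a signed sum of at most four indicators of such sets, each of probability at most $\mu=\mu(c,c^\circ)$. The winner has no more errors than $c^\circ$, so

$$g(c)\ge\beta l\mu^2-C\big(\sqrt{l\mu\Lambda}+\Lambda\big)\ge\tfrac12\beta l\mu^2-\rho,\qquad\rho=C\big((\Lambda^2l/\beta)^{1/3}+\Lambda\big).\tag{13}$$

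Thus every $c\in K(t)$ has $\mu\le\mu_t=\sqrt{2(t+\rho)/(\beta l)}$. If $\mu_t<1$, all these offspring have the type of $c^\circ$, and $\mathcal S\cap U(t)$ lies in two slabs of probability at most $\mu_t$. Hence $u(t)\le C(l\mu_t+\Lambda)$. The same bound is trivial if $\mu_t\ge1$.

If $w\ge\rho$, then (3) gives

$$w=L+L\int_0^\infty\frac{u(t)}{(w+t)^2}\,dt\le CL\Big(1+\sqrt{\frac l{\beta w}}\Big).$$

It follows that $w\le C(L+(L^2l/\beta)^{1/3})$. □

Suppose that the nodes $c_0,\dots,c_{k-1}$ are $\beta$-regular, that $\delta$ is fixed, and that $k^3\Lambda^2/\beta=o(\sqrt l)$. Then $\sum_iw_i=o(\sqrt l)$. Taking $I=\emptyset$ and letting $\gamma$ tend slowly to $0$, the bound of Corollary 1 becomes

$$(1+o(1))\sqrt{\frac{2+\log(4/\delta)}{2l}}.\tag{14}$$

This is Hoeffding's bound for one fixed classifier, with $\delta$ divided by a constant. In comparison, the procedure of [1, Section 10] counts at least order $\sqrt l$ offspring at every step, so its bound is at least of order $\sqrt{k(\log l)/l}$. The VC bound of [15] is of order $\sqrt{k\log(kd)/l}$.

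The hypothesis can hold with $k$ a power of $l$. Let $d=k$ and $c_0\equiv0$. Draw $X$ by choosing a uniform coordinate $j$, setting $x_j$ uniform on $(0,1)$, and setting the other coordinates to $0$. Let $Y=1$ with probability $(1+x_j-v_j)/2$, where $v_j=3/4+j/(8k)$. For $v\in[0,1]$, giving the label $1$ to $\{x_j>v\}$ lowers the risk by

$$\big((1-v_j)^2-(v-v_j)^2\big)/(2k).$$

Consider a node that has made these splits for $j<i$, with thresholds within $1/16$ of $v_j$. Its best offspring splits feature $i$ at $v_i$ and gains at least $1/(128k)$. The splits above with $j>i$ gain at least $1/(64k^2)$ less. Every split other than those above with $j\ge i$ gains at most $1/(512k)$. So the node is $\beta$-regular with $\beta=1/(256k^2)$.

For $k=\lfloor l^{1/15}\rfloor$ and large $l$, applying (13) to the winner shows inductively that all the nodes $c_0,\dots,c_{k-1}$ are of this kind. Then (14) is $O(l^{-1/2})$, whereas both earlier bounds are at least of order $l^{-7/15}$.

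## 7 Sharpness and comparison with other bounds

### 7.1 The costs are attained

**Proposition 1** *Let $d_i\ge1$ be integers, and let $p_i\ge d_i/l$ satisfy $\sum_ip_i\le1$. There are a distribution and a greedy search with $m_i=2^{d_i}$, whose offspring at step $i$ differ only on a fixed set of probability $p_i$, for which the expected overfit is at least*

$$\frac14\sum_{i=1}^k\sqrt{\frac{p_id_i}l}.$$

**Proof:** For each $i$ take $d_i$ atoms of probability $p_i/d_i$, with fair coin labels. Put the remaining mass on a point that is always classified correctly. The offspring at step $i$ are all the relabellings of the $i$-th group of atoms.

Code the labels as $\pm1$, and let $V$ be the sum of the training labels at one atom. The search takes the majority label, so this atom contributes $\mathbf E|V|/(2l)$ to the expected overfit. Here $\mathbf EV^2=lp_i/d_i\ge1$, and $\mathbf EV^4\le\mathbf EV^2+3(\mathbf EV^2)^2\le4(\mathbf EV^2)^2$. By Hölder's inequality,

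$$\mathbf E|V|\ge\frac{(\mathbf EV^2)^{3/2}}{(\mathbf EV^4)^{1/2}}\ge\frac12\sqrt{\frac{lp_i}{d_i}}.$$

Summing over the atoms gives the result. □

In this example one can take $h=2$. If $d_i\ge\log(2kl/\delta)$, then $L_i=O(d_i)$, and (4) gives $\mathbf Ew_i=O(\sqrt{lp_id_i})$. The expected overfit is therefore at least a constant times $\mathbf E\sum_iw_i/l$, whatever the sizes of the steps. When $\sum_id_i\le l$, the choice $p_i=d_i/\sum_jd_j$ likewise attains the order of the first term of (7) with all steps in $I$.

### 7.2 Simultaneous bounds and compression do not suffice

A *simultaneous bound* is a nonrandom function $\epsilon(c)$ such that, with probability at least $1/2$, every leaf $c$ has $\mathbf E_{\mathbf P-\mathcal S}f_c\le\epsilon(c)$. It may depend on $\mathbf P$ and on the algorithm. This includes the bounds given by any partial tree, numbering or sieve, on setting $\epsilon=1$ off the partial tree.

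A *stable compression set* is a subsample such that every sample between it and $\mathcal S$ gives the same output. The bounds of [6, 7] exceed the training error by at least the number of correctly classified points in this set, divided by $l$.

**Proposition 2** *Fix $\delta$ and let $l=k^3\to\infty$. There are distributions and greedy searches for which the following hold with probability tending to $1$.*

*(a) Theorem 1 gives a bound of order $\sqrt{(\log l)/l}$.*

*(b) Any given simultaneous bound is at least $l^{-1/3}/7$ at the selected classifier.*

*(c) Every stable compression set has at least $l^{2/3}/3$ correctly classified points.*

**Proof:** Take $k$ small atoms of probability $1/k^2$ and $k$ large atoms of probability $1/(2k)$, all with fair $\pm1$ labels. Put the remaining mass on a point that is always classified correctly. Step $i\le k$ chooses the label of the $i$-th small atom. A last step, with one offspring, copies these labels to the large atoms. The leaves are thus indexed by $\sigma\in\{\pm1\}^k$.

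(a) The training error tends to $1/4$. Let $D_i$ be the number of training points at the $i$-th small atom. Then $\sum_iD_i=(1+o_P(1))k^2$. With $L=O(\log l)$, (4) gives $\sum_iw_i\le kL+\sqrt{kL\sum_iD_i}=O(\sqrt{l\log l})$. Take $I=\emptyset$ and $\gamma=1$.

(b) Let $A=\{\sigma:\epsilon(c_\sigma)<1/(7k)\}$. Suppose that, along a subsequence, the output lies in $A$ with probability bounded away from $0$. Only $o_P(k)$ small atoms have tied votes, and resolving those ties by fair coins would make the output uniform. So a Hamming neighbourhood of $A$ of radius $o(k)$ has uniform measure bounded away from $0$. By McDiarmid's inequality, a uniform vector is then at distance $o_P(k)$ from $A$.

Let $V_i$ be the sum of the labels at the $i$-th large atom. The signs of the $V_i$, with ties resolved by fair coins, form a uniform vector. Let $\sigma$ be a nearest point of $A$ to it. Since $\sum_iV_i^2=O_P(k^3)$, the Cauchy–Schwarz inequality gives $\sum_i\sigma_iV_i=\sum_i|V_i|-o_P(k^2)$.

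As in Proposition 1, $\mathbf E\sum_i|V_i|\ge k^2/\sqrt8$. By the Efron–Stein inequality, this sum has variance $O(l)$. The small atoms, and the fluctuation in the total number of points with random labels, contribute $O_P(k^{3/2})$ to $l$ times the overfit. Hence

$$\mathbf E_{\mathbf P-\mathcal S}f_{c_\sigma}\ge\frac{1-o_P(1)}{2\sqrt8\,k}.$$

This exceeds $1/(7k)>\epsilon(c_\sigma)$ with probability tending to $1$, a contradiction.

(c) Add to the compression set all misclassified points at the small atoms. The output must not change. So at each small atom the compression set contains at least as many correctly classified points as $\mathcal S$ contains misclassified ones. The latter number $(1/2-o_P(1))k^2$ in total. □

## 8 Conclusions

A greedy step can be charged for the training points it contests, and these charges add along the path, however strongly the outcome of one step affects the rest of the search. The resulting bound extends the tree bound of [1], is attained up to constants in the examples of Section 7.1, and cannot be obtained by any refinement of the numbering or pruning of the tree.

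The constants have not been optimized. The gain over (1) also requires the nearly tied offspring to disagree within a small common region, drawn from a family that is not too large. Whether small pairwise disagreement is enough remains open.
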